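\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[A M\"untz theorem for the Jensen-Shannon divergence]{A M\"untz theorem for the Jensen-Shannon divergence between Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The square root of the Jensen-Shannon divergence turns every statistical model into a metric space.
We ask whether the Cauchy model can be recovered from this metric space, among all families of probability measures on all measurable spaces.
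For the centered Cauchy distributions whose scales lie in a set $S$ with at least two points, we show that the pairwise divergences determine the family up to a sufficient statistic if and only if $\sum_{\sigma \in S} \sigma/(1+\sigma^2) = \infty$.
It follows that they determine the location-scale family over every parameter set with non-empty interior.
The Kullback-Leibler divergence, the total variation distance and the Hellinger distance do not determine the scale family, even when all scales are used.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A statistical divergence summarizes the difference between two probability distributions by one number.
Many procedures, such as clustering and kernel methods, see a family of distributions only through the table of these numbers.
In general, much is lost in this way.
The statistical content of a family is the joint law of all its likelihood ratios (\cite{Torgersen1991}), whereas the table records one integral for each pair.
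A single strictly convex $f$-divergence does detect whether a statistic is sufficient (\cite{Csiszar1967,Liese2006}), but in that criterion one family is known in advance to be an image of the other.

The Jensen-Shannon divergence (JSD) is a bounded symmetrization of the Kullback-Leibler divergence (KLD), see \cite{Lin1991}.
Its square root is a metric (\cite{Endres2003,Osterreicher2003}), and this metric embeds isometrically into a Hilbert space (\cite{Fuglede2004}).
Between Cauchy distributions, every $f$-divergence is a function of the hyperbolic distance of the parameters, and the KLD and the JSD have closed forms (\cite{Chyzak2019,Nielsen2023,Verdu2023}).

Okamura \cite{Okamura2025} proved the conjecture of Os\'an, Bussandri, and Lamberti \cite{Osan2018} that no power of the JSD above $1/2$ is a metric on the multinomial distributions, and he obtained the same conclusion for the Cauchy scale family.
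He pointed out that the Hilbert space embedding does not settle such problems, because probability measures occupy only a small part of the Hilbert space.
This observation suggests a question.
The Cauchy scale family becomes a curve in the Hilbert space, and this curve has a great many congruent copies there.
Which of them consist of probability measures?
In other words, if a family of probability measures has the same pairwise JSDs as a family of Cauchy distributions, is it necessarily that Cauchy family in disguise?
If so, how many scales are needed?
We have not found these questions in the literature.

The purpose of this paper is to answer both of them.
We prove in Theorem \ref{thm:main} that the JSDs over a set $S$ of at least two scales determine the family, up to a sufficient statistic, exactly when $S$ satisfies the condition $\sum_{\sigma \in S} \sigma/(1+\sigma^2) = \infty$ of the M\"untz-Sz\'asz theorem.
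For example, let $P_1, P_2, \dots$ be probability measures on any measurable space such that
\[ D_{JS}(P_m : P_n) = \log \frac{2(m+n)}{(\sqrt{m} + \sqrt{n})^2} \]
for all $m$ and $n$.
Then there is a sufficient statistic which, under $P_n$, is the absolute value of a centered Cauchy variable with scale $n$.
This remains true if the indices are restricted to the primes, and it becomes false if they are restricted to the squares.
In Theorem \ref{thm:ls} we deduce that the JSDs determine the location-scale family over every parameter set with non-empty interior.

The closest earlier work known to us concerns characterizations of the Cauchy distribution among location-scale families.
Knight \cite{Knight1976} characterized it by projective invariance, and Nielsen and Okamura \cite[Remark 4 in the arXiv version]{Nielsen2023} asked whether the symmetry of all $f$-divergences characterizes it.
In our setting there is no group, no prescribed sample space and no regularity assumption, and only one divergence is given.

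For the sufficiency of the M\"untz condition, we continue the unknown densities analytically in the scale and show that their real parts stay non-negative.
Herglotz's theorem then exhibits the unknown family as an image of the Cauchy family, and the sufficiency criterion recalled above becomes available.
For the necessity, we move one member of the family and keep all its distances, by a separation argument which ends in a functional equation.
As in the standard proof of the M\"untz-Sz\'asz theorem (\cite[Chapter 15]{Rudin1987}), the series enters through Blaschke's condition and the Hahn-Banach theorem.

In Appendix \ref{sec:other} we show that the JSD cannot be replaced in Theorem \ref{thm:main} by the KLD, the total variation distance (TVD), or the Hellinger distance.

\section{Framework}\label{sec:framework}

All logarithms are natural, and $0 \log 0 = 0$.
For $a, b \ge 0$, let
\[ k(a,b) := (a+b)\log(a+b) - a \log a - b \log b = \int_0^a \log\left(1 + \frac{b}{r}\right) dr. \]
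This function is symmetric and homogeneous of degree one, $0 \le k(a,b) \le (a+b)\log 2$, and $k(a, \cdot)$ is strictly concave for $a > 0$.
If $P$ and $Q$ are probability measures with densities $p$ and $q$ with respect to a measure $\nu$, then their JSD is
\begin{equation}\label{eq:JS}
D_{JS}(P:Q) = \log 2 - \frac{1}{2} A(P,Q), \quad \textup{where } A(P,Q) := \int k(p,q) \, d\nu.
\end{equation}
It is well known that $k$ is a positive-definite kernel (cf. \cite{Fuglede2004,Cuturi2005}).
We use the representation
\begin{equation}\label{eq:feature}
k(a,b) = \int_0^{\infty} \phi(a,s) \phi(b,s) \, ds, \quad \textup{where } \phi(a,s) := \frac{1 - e^{-as}}{s}.
\end{equation}
It holds because both sides vanish on the axes and have the mixed derivative $1/(a+b)$.

Let $\mathbb{H} := \R \times (0,\infty)$.
For $\theta = (\mu, \sigma) \in \mathbb{H}$, let $C_{\theta}$ be the Cauchy distribution, with density
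$p_{\mu,\sigma}(x) := \sigma/\big(\pi((x-\mu)^2 + \sigma^2)\big)$.
Let $\Theta \subset \mathbb{H}$, and let $(P_{\theta})_{\theta \in \Theta}$ be probability measures on a measurable space $X$.
We call this family an {\it isometric copy} of the Cauchy family if
\[ D_{JS}(P_{\theta} : P_{\theta'}) = D_{JS}(C_{\theta} : C_{\theta'}), \quad \theta, \theta' \in \Theta. \]
We call it {\it equivalent} to the Cauchy family if its members are mutually absolutely continuous and, for $\theta_0 \in \Theta$, the process $(dP_{\theta}/dP_{\theta_0})_{\theta \in \Theta}$ under $P_{\theta_0}$ has the same finite-dimensional distributions as $(dC_{\theta}/dC_{\theta_0})_{\theta \in \Theta}$ under $C_{\theta_0}$.
This is the usual equivalence of statistical experiments (\cite{Torgersen1991}).
We say that $\Theta$ is {\it rigid} if every isometric copy, on every measurable space, is equivalent to the Cauchy family.
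A set $S \subset (0,\infty)$ of scales is identified with $\{0\} \times S$.

For the scale family we work with $t = \log \sigma$ and with the sufficient statistic $y = \log |x|$.
Under $C_{0,e^t}$, the density of $y$ with respect to $dy/\pi$ is
\[ c_t(y) := \sech(t-y). \]
The likelihood ratio is
\begin{equation}\label{eq:R}
\frac{c_t(y)}{c_0(y)} = R_t(\tanh y), \quad \textup{where } R_t(v) := \frac{1}{\cosh t - v \sinh t}, \ -1 \le v \le 1.
\end{equation}
With $\tau = e^t$ and $x = e^y$, we have the factorization
\begin{equation}\label{eq:factor}
1 + \frac{c_t(y)}{c_0(y)} = \frac{(1+\tau)(\tau + x^2)}{\tau^2 + x^2}.
\end{equation}
Since $\int_{\R} \log(x^2 + a^2) p_{0,1}(x) dx = 2\log(1+a)$ for $a > 0$, the logarithm of \eqref{eq:factor} has the mean $\log\big((1+\sqrt{\tau})^2/(1+\tau)\big)$ under $C_{0,1}$.
This is unchanged by $\tau \mapsto 1/\tau$, and $k(a,b) = a\log(1+b/a) + b\log(1+a/b)$.
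Thus we recover the closed form of \cite{Nielsen2023}:
\begin{equation}\label{eq:K}
A(C_{0,e^{t}}, C_{0,e^{t'}}) = K(t-t'), \quad \textup{where } K(t) := 2 \log\left(1 + \sech \frac{t}{2}\right).
\end{equation}

Finally, let
\[ \Sigma := \{ z \in \mathbb{C} : |\Im z| < \pi/2 \}. \]
The maps $z \mapsto e^z$ and $z \mapsto \tanh(z/2)$ send $\Sigma$ conformally onto the right half-plane and the unit disc, respectively.
We define $c_z$ and $R_z$ for $z \in \Sigma$ by the formulas above.
From $\Re \cosh z = \cosh(\Re z) \cos(\Im z)$ and $\Re \sinh z = \sinh(\Re z) \cos(\Im z)$, we obtain
\begin{equation}\label{eq:strip}
\Re c_z(y) > 0, \quad |c_z(y)| \le \frac{\sech(\Re z - y)}{\cos(\Im z)}, \quad |R_z(v)| \le \frac{e^{|\Re z|}}{\cos(\Im z)}.
\end{equation}
The letter $C$ without a parameter denotes a positive constant which may change from line to line.

\section{Rigidity of Jensen-Shannon divergences between the centered Cauchy distributions}\label{sec:scale}

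The following theorem determines all rigid sets of scales.
A sum of uncountably many positive terms is understood to be infinite.

\begin{Thm}\label{thm:main}
Let $S \subset (0,\infty)$ have at least two points.
Then $S$ is rigid if and only if
\begin{equation}\label{eq:Muntz}
\sum_{\sigma \in S} \frac{\sigma}{1+\sigma^2} = \infty.
\end{equation}
More precisely, the following hold.

\textup{(i)} Assume \eqref{eq:Muntz}, and let $(P_{\sigma})_{\sigma \in S}$ be an isometric copy on a measurable space $X$.
Then there is a measurable map $T : X \to (0,\infty)$ such that, for all $\sigma, \sigma' \in S$, $T$ has the density $2p_{0,\sigma}$ under $P_{\sigma}$ and
\[ dP_{\sigma'} = \frac{p_{0,\sigma'}(T)}{p_{0,\sigma}(T)} \, dP_{\sigma}. \]

\textup{(ii)} Assume that \eqref{eq:Muntz} fails, and let $\sigma_0 \in S$.
Then there is an isometric copy $(P_{\sigma})_{\sigma \in S}$ in which $P_{\sigma_0}$ is not absolutely continuous with respect to any other member.
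\end{Thm}

We prove (i) in this section and (ii) in the next one.
Multiplying $S$ by a constant changes neither the divergences nor \eqref{eq:Muntz}.
Hence we assume that $1 \in S$, and in (ii) that $\sigma_0 = 1$.
We index the families by $\Lambda := \log S$, so that $0 \in \Lambda$, and \eqref{eq:Muntz} reads $\sum_{t \in \Lambda} e^{-|t|} = \infty$.

\begin{Lem}\label{lem:unique}
Assume \eqref{eq:Muntz}.

\textup{(a)} Let $F$ be a holomorphic function from $\Sigma$ to a Banach space such that $\|F(z)\| \le C \big(e^{|\Re z|}/\cos(\Im z)\big)^N$ for some integer $N \ge 0$.
If $F$ vanishes on $\Lambda$, then $F = 0$.

\textup{(b)} The functions $R_t$, $t \in \Lambda$, span a dense subspace of the space of continuous functions on $[-1,1]$.
\end{Lem}

\begin{proof}
(a) By applying linear functionals, we can assume that $F$ is scalar.
By replacing $z$ with $-z$ if necessary, we can assume that $\sum_{\sigma \in S, \sigma \ge 1} 1/\sigma = \infty$.
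If $\tau = e^z$ and $\Re \tau > 1/2$, then $e^{|\Re z|} \le 4|\tau|$ and $1/\cos(\Im z) \le 2|\tau|$.
Hence $\tau^{-2N} F(\log \tau)$ is bounded on the half-plane $\Re \tau > 1/2$.
Its zeros $\tau_j$ violate Blaschke's condition $\sum_j (\Re \tau_j - 1/2)/(1+|\tau_j|^2) < \infty$, so it vanishes identically.

(b) Let a finite signed measure $\kappa$ annihilate these functions.
By (a) and \eqref{eq:strip}, $\int R_t \, d\kappa = 0$ for every real $t$.
Since $R_t(v) \cosh t = \sum_{j \ge 0} v^j \tanh^j t$, all moments of $\kappa$ vanish, and $\kappa = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Until the last paragraph we assume that $\Lambda$ is countable.
Let $\nu$ be a probability measure on $X$ which dominates every $P_t$, and let $q_t : X \to [0,\infty)$ be the density of $P_t$.

{\it Step 1. Analytic continuation in a Hilbert space.}
For $z \in \Sigma$, let $\Phi(z)(y,s) := \phi(c_z(y), s)$.
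If $\Re c \ge 0$, then $|\phi(c,s)| \le \min\{|c|, 2/s\}$, and hence $\int_0^{\infty} |\phi(c,s)|^2 ds \le 4|c|$.
By \eqref{eq:strip}, $\Phi(z)$ belongs to $L^2(\pi^{-1} dy \, ds)$ and
\[ \|\Phi(z)\|^2 \le \frac{4}{\cos(\Im z)}. \]
Being pointwise holomorphic and locally bounded, $\Phi$ is a holomorphic map into this space.

By \eqref{eq:JS}, \eqref{eq:feature} and the hypothesis, the vectors $\Phi(t)$, $t \in \Lambda$, have the same inner products as the vectors $\phi(q_t(\omega), s)$, $t \in \Lambda$, of $L^2(\nu(d\omega) \, ds)$.
Hence there is a linear operator $U$ of norm at most one between the two spaces such that
\[ (U\Phi(t))(\omega, s) = \phi(q_t(\omega), s), \quad t \in \Lambda. \]
Indeed, this formula defines an isometry on the closed span of the $\Phi(t)$, and we let $U = 0$ on the orthogonal complement.

{\it Step 2. The continued densities have non-negative real parts.}
Let $w(a) := (1-a)/(1+a)$ and $n \ge 1$.
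The derivative of $1 - w(a)^n$ is $2n \, w(a)^{n-1} (1+a)^{-2}$.
This is the Laplace transform of a function $\ell_n(s)$, which is $e^{-s}$ times a real polynomial.
Since $|w| = 1$ on the imaginary axis, Plancherel's theorem gives
\[ \int_0^{\infty} \ell_n(s)^2 ds = \frac{1}{2\pi} \int_{\R} \frac{4n^2}{(1+\xi^2)^2} d\xi = n^2. \]
By integrating the Laplace transform from $0$ to $a$, we see that $1 - w(a)^n = \int_0^{\infty} \phi(a,s) \ell_n(s) ds$.
Let
\[ W_n(z)(\omega) := 1 - \int_0^{\infty} (U\Phi(z))(\omega, s) \, \ell_n(s) \, ds. \]
Then $W_n : \Sigma \to L^2(\nu)$ is holomorphic, $W_n(t) = w(q_t)^n$ for $t \in \Lambda$, and
\begin{equation}\label{eq:Wn}
\|W_n(z)\|_{L^2(\nu)} \le 1 + \frac{2n}{\sqrt{\cos(\Im z)}}.
\end{equation}
The $L^1(\nu)$-valued holomorphic function $W_{n+1} - W_1 W_n$ vanishes on $\Lambda$, so it is zero by \eqref{eq:Wn} and Lemma \ref{lem:unique} (a).
Therefore $W_n(z) = W_1(z)^n$ for all $n$ and $z$.
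The bound \eqref{eq:Wn} grows only linearly in $n$, so $|W_1(z)| \le 1$ almost everywhere for each $z \in \Sigma$.

We expand $W_1(z) = \sum_{j \ge 0} w_j \tanh^j(z/2)$, where $\sum_j \|w_j\|_{L^2(\nu)} r^j < \infty$ for $0 < r < 1$.
For almost every $\omega$, the series $\sum_j w_j(\omega) \tanh^j(z/2)$ defines a holomorphic function $W(z,\omega)$ of $z \in \Sigma$.
After we discard countably many null sets, $W(t,\omega) = w(q_t(\omega))$ for all $t \in \Lambda$, and $|W(z,\omega)| \le 1$ for a dense set of $z$, hence for all $z$.
Since $W(0,\omega) \ne -1$, the maximum principle shows that $W(\cdot,\omega)$ omits the value $-1$.
Thus
\[ z \mapsto \Re \frac{1 - W(z,\omega)}{1 + W(z,\omega)} \]
is a non-negative harmonic function on $\Sigma$, which equals $q_t(\omega)$ at every $t \in \Lambda$.

{\it Step 3. The family is an image of the Cauchy family.}
By Herglotz's theorem, a non-negative harmonic function on the unit disc is the Poisson integral of a finite positive measure on the circle.
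At the real point $r = \tanh(t/2)$, the Poisson kernel is
\[ \frac{1-r^2}{1 - 2r\cos\vartheta + r^2} = R_t(\cos\vartheta). \]
Hence, for almost every $\omega$, there is a finite positive measure $\kappa_{\omega}$ on $[-1,1]$ such that
\begin{equation}\label{eq:Herglotz}
q_t(\omega) = \int_{[-1,1]} R_t(v) \, \kappa_{\omega}(dv), \quad t \in \Lambda.
\end{equation}
Its total mass is $q_0(\omega)$, and in particular $P_t \ll P_0$.
By \eqref{eq:Herglotz} and Lemma \ref{lem:unique} (b), $\int f d\kappa_{\omega}$ is measurable in $\omega$ for every continuous $f$.
Hence
\[ Q(d\omega, dv) := \nu(d\omega) \kappa_{\omega}(dv) \]
is a well-defined probability measure on $X \times [-1,1]$.
Its first marginal is $P_0$.
Its second marginal gives the integral $1$ to every $R_t$, $t \in \Lambda$.
By \eqref{eq:R}, so does the law of $\tanh y$ under $c_0(y) dy/\pi$.
By Lemma \ref{lem:unique} (b), these two measures on $[-1,1]$ coincide.

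{\it Step 4. No information is lost.}
Fix $t_1 \in \Lambda \setminus \{0\}$.
By \eqref{eq:Herglotz}, $q_{t_1}/q_0 = E_Q[R_{t_1}(v) \mid \omega]$.
By the hypothesis and Step 3,
\[ E_Q\Big[ k\big(1, E_Q[R_{t_1}(v) \mid \omega]\big) \Big] = A(P_0, P_{t_1}) = K(t_1) = E_Q\big[ k(1, R_{t_1}(v)) \big]. \]
This is the case of equality in the conditional Jensen inequality for the strictly concave function $k(1,\cdot)$.
Hence $R_{t_1}(v) = q_{t_1}(\omega)/q_0(\omega)$ holds $Q$-almost surely.
Since $R_{t_1}$ is injective, $v = V(\omega)$ almost surely, where $V := R_{t_1}^{-1}(dP_{t_1}/dP_0)$.
Now \eqref{eq:Herglotz} becomes
\[ dP_t = R_t(V) \, dP_0, \quad t \in \Lambda, \]
and $V$ under $P_0$ has the law of $\tanh y$ under $c_0(y) dy/\pi$.
By \eqref{eq:R}, $T := \exp(\operatorname{artanh} V)$ has the required properties.

If $\Lambda$ is uncountable, then we choose a countable subset $\Lambda_0$ which contains $0$ and $t_1$ and for which the series diverges.
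We apply the above to $\Lambda_0 \cup \{t\}$ for each $t \in \Lambda$.
Since $V$ depends only on $P_0$ and $P_{t_1}$, the same $T$ works for all $t$.
\end{proof}

\section{Deformation of the centered Cauchy distributions}\label{sec:deform}

In this section we prove Theorem \ref{thm:main} (ii).
We keep the members with $t \ne 0$, and look for a new member of index $0$ which has the prescribed distances from them and still has some mass to spare.

For a non-negative integrable function $q$ on $\R \times [0,1]$, let
\[ M(q) := \frac{1}{\pi} \int_{\R} \int_0^1 q(y,a) \, da \, dy \]
and
\[ g_q(t) := \frac{1}{\pi} \int_{\R} \int_0^1 k\big(q(y,a), c_t(y)\big) \, da \, dy - K(t), \quad t \in \R. \]
For $q(y,a) = c_0(y)$, we have $M(q) = 1$ and $g_q = 0$.

\begin{Prop}\label{prop:spare}
Let $\Lambda' \subset \R \setminus \{0\}$ satisfy $\sum_{t \in \Lambda'} e^{-|t|} < \infty$.
Then there is $q$ such that $M(q) < 1$ and $g_q = 0$ on $\Lambda'$.
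\end{Prop}

This implies Theorem \ref{thm:main} (ii).
Indeed, let $\Lambda' := \Lambda \setminus \{0\}$, and let $X$ be $\R \times [0,1]$ with one extra point $*$.
Let $P_t := c_t(y) \, dy \, da/\pi$ for $t \in \Lambda'$, and
\[ P_0 := q(y,a) \, dy \, da/\pi + (1 - M(q)) \delta_{*}. \]
Since $k(\cdot, 0) = 0$, the atom does not contribute to $A(P_0, P_t)$.
Hence $A(P_t, P_{t'}) = K(t-t')$ for all $t, t' \in \Lambda$, and only $P_0$ charges $*$.

We prepare four lemmas.
For a holomorphic function $g$ on $\Sigma$, let
\[ \|g\|_{n,\gamma} := \max_{0 \le j \le n} \, \sup_{z \in \Sigma} \, e^{\gamma |\Re z|} |g^{(j)}(z)|. \]
Let $\cA$ be the Banach space of those $g$ with $\|g\|_{4,7/8} < \infty$, and let $\cA_{\R}$ consist of its elements which are real on $\R$.
We identify an element of $\cA$ with its restriction to $\R$.
We also use on $\cA$ the weaker norm
\[ \|g\|_{*} := \|g\|_{3,3/4}. \]
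For $\zeta \in \mathbb{C} \setminus \{0\}$, let
\[ f_{\zeta}(z) := \frac{\zeta}{e^z + \zeta} - \frac{1}{e^z + 1}. \]

\begin{Lem}\label{lem:dense}
The functions $f_{\zeta}$, $\zeta > 0$, belong to $\cA$ and span a $\|\cdot\|_{*}$-dense subspace of it.
\end{Lem}

\begin{proof}
We have $f_{e^y}(z) = \frac{1}{4} \int_0^y \sech^2((z-s)/2) \, ds$.
Hence $y \mapsto f_{e^y}$ is a continuous map into $\cA$, and $\|f_{e^y}\|_{*} \le C e^{3|y|/4}$.

Let $g \in \cA$, and let $g_{\epsilon}$ be its convolution on $\R$ with the centered normal density of variance $\epsilon$.
Since $\|g(\cdot - y) - g\|_{*} \le |y| e^{|y|} \|g\|_{4,7/8}$, we see that $\|g_{\epsilon} - g\|_{*} \to 0$ as $\epsilon \to 0$.
The function $g_{\epsilon}$ is entire, and it is $O(e^{-7|\Re z|/8})$ on the strip $|\Im z| \le \pi$.
For $z \in \Sigma$, we apply the residue theorem on this strip to $z' \mapsto g_{\epsilon}(z') e^{z'}/(e^{z'} - e^z)$, and obtain
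\[ g_{\epsilon}(z) = \int_{\R} \frac{e^y}{e^z + e^y} \rho(y) \, dy, \quad \textup{where } \rho(y) := \frac{g_{\epsilon}(y - i\pi) - g_{\epsilon}(y + i\pi)}{2\pi i}. \]
By letting $z \to -\infty$, we see that $\int \rho = 0$.
Hence $g_{\epsilon} = \int f_{e^y} \rho(y) dy$.
This integral converges absolutely in the norm $\|\cdot\|_{*}$, because $\rho(y) = O(e^{-7|y|/8})$.
\end{proof}

\begin{Lem}\label{lem:interior}
There are $g_0 \in \cA_{\R}$, $\epsilon > 0$ and $M_0 < \infty$ with the following property.
For every $g \in \cA_{\R}$ with $\|g\|_{*} < \epsilon$, there is $q$ such that $g_q = g_0 + g$ and $M(q) \le M_0$.
\end{Lem}

\begin{proof}
We use functions $q$ with values in $\{0,1,2\}$.
Let
\[ h_{\pm}(t) := k(2, \sech t) \pm k(1, \sech t). \]
Both functions are even, positive and $O((1+|t|) e^{-|t|})$.

We first solve $h_{-} * m = \pi g$.
Write $\widehat{h}(\xi) := \int_{\R} h(t) e^{-i\xi t} dt$.
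We have
\[ h_{-}(t) = \int_1^2 \log\left(1 + \frac{\sech t}{r}\right) dr = \int_0^1 \frac{\min\{1, a^{-1} - 1\}}{\cosh t + a} \, da. \]
For $0 < \vartheta < \pi$, the Fourier transform of $\sin\vartheta/(\cosh t + \cos\vartheta)$ is $2\pi \sinh(\vartheta\xi)/\sinh(\pi\xi)$ (\cite[3.983]{GR}).
Hence
\[ \widehat{h_{-}}(\xi) = \frac{2\pi\xi}{\sinh(\pi\xi)} \int_0^{\pi/2} \min\{1, \sec\vartheta - 1\} \frac{\sinh(\vartheta\xi)}{\xi} \, d\vartheta, \quad |\Im \xi| < 1. \]
Here $\sinh(\vartheta\xi)/\xi = \int_0^{\vartheta} \cosh(s\xi) ds$ has a positive real part, so $\widehat{h_{-}}$ has no zeros in this strip.
The weight equals $1$ on $[\pi/3, \pi/2]$, so the even function $\widehat{h_{-}}$ is asymptotic to $2\pi e^{-\pi\xi/2}/\xi$ as $\Re\xi \to +\infty$.
Therefore
\[ |\widehat{h_{-}}(\xi)|^{-1} \le C (1+|\xi|) e^{\pi|\Re\xi|/2}, \quad |\Im\xi| \le 1/2. \]
On the other hand, $(i\xi)^j \widehat{g}$ is the Fourier transform of $g^{(j)}$.
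We take $j = 0, 3$ and move the line of integration towards the boundary of $\Sigma$.
This gives
\[ |\widehat{g}(\xi)| \le C \|g\|_{*} (1+|\xi|)^{-3} e^{-\pi|\Re\xi|/2}, \quad |\Im\xi| \le 1/2. \]
Thus $\pi\widehat{g}/\widehat{h_{-}}$ is holomorphic near the strip $|\Im\xi| \le 1/2$, and on this strip it is bounded by $C\|g\|_{*}(1+|\xi|)^{-2}$.
Let $m$ be its inverse Fourier transform, which is real.
By moving the line of integration to $\Im\xi = \pm 1/2$, we obtain
\begin{equation}\label{eq:deconv}
h_{-} * m = \pi g, \quad |m(y)| \le C \|g\|_{*} \, e^{-|y|/2}.
\end{equation}

We next construct a positive function which dominates $m$.
Let
\[ J := \int_{\R} h_{+}(y) e^{y/2} dy, \quad \beta(y) := \frac{2\pi}{J} \sech\frac{y}{2}, \quad g_0 := \frac{1}{\pi} h_{+} * \beta - K. \]
By concavity, $h_{+}(y) \ge (k(2,1) + k(1,1)) \sech y \ge 3 \sech y$.
Hence $J \ge 3\sqrt{2}\,\pi > 4\pi$, and $\beta < 1/2$.
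The function $g_0$ is even and holomorphic for $|\Im z| < \pi$.
On the whole strip $|\Im z| \le 3\pi/4$, we have $|\sech(z/2) - 2e^{-z/2}| \le C e^{-7 \Re z/8}$.
It follows that, on the right half of this strip, both $\pi^{-1}(h_{+} * \beta)(z)$ and $K(z)$ are $4e^{-z/2} + O(e^{-7\Re z/8})$.
By Cauchy's estimates, $g_0 \in \cA_{\R}$.

If $\|g\|_{*}$ is small enough, then $|m| \le \beta$ by \eqref{eq:deconv}.
Let $q(y,a)$ be $1$ for $0 \le a < \beta(y) - m(y)$, be $2$ for $\beta(y) - m(y) \le a < 2\beta(y)$, and be $0$ otherwise.
Then
\[ g_q = \frac{1}{\pi}(h_{+} * \beta + h_{-} * m) - K = g_0 + g, \quad M(q) \le \frac{4}{\pi} \int_{\R} \beta(y) \, dy. \qedhere \]
\end{proof}

\begin{Lem}\label{lem:variation}
Let $u$ be a real smooth function on $\R$ with compact support, and let $q_{\eta}(y,a) := c_0(y) + \eta u(y)$.
Then the function
\[ G_u(z) := \int_{\R} u(y) \log\left(1 + \frac{c_z(y)}{c_0(y)}\right) dy \]
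belongs to $\cA_{\R}$.
So does $g_{q_{\eta}}$ for small $|\eta|$, and $\|g_{q_{\eta}} - \eta G_u/\pi\|_{4,7/8} = O(\eta^2)$.
\end{Lem}

\begin{proof}
Let $I$ be a compact interval which contains the support of $u$.
Suppose that $H(y,c)$ is smooth on $\R \times \{\Re c > 0\}$, holomorphic in $c$, zero for $y \notin I$, and that $|\partial_y^j H(y,c)| \le B \log(1+|c|)$ for $0 \le j \le 4$.
Let $g(z) := \int H(y, c_z(y)) dy$.
For real $s$, we have $g(z+s) = \int H(y+s, c_z(y)) dy$.
We differentiate in $s$ and use $|\cosh z| \ge |\sinh(\Re z)|$, to obtain
\[ |g^{(j)}(z)| \le B \int_I \log\left(1 + \frac{1}{|\sinh(\Re z - y)|}\right) dy \le C B e^{-|\Re z|}. \]
Hence $\|g\|_{4,7/8} \le CB$.

The function $G_u$ is of this form with $H = u \log(1 + c/c_0)$.
By Taylor's formula, so is $\eta^{-2}(\pi g_{q_{\eta}} - \eta G_u)$ with
\[ H = u^2 \int_0^1 (1-s) \left( \frac{1}{r_s + c} - \frac{1}{r_s} \right) ds, \quad r_s := c_0 + s\eta u. \]
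For $r$ in a compact subset of $(0,\infty)$ and $\Re c > 0$, the function $\log(1 + c/r)$ and each of its derivatives in $r$ are $O(\log(1+|c|))$.
Hence both choices of $H$ satisfy the assumption, with $B$ independent of small $\eta$.
\end{proof}

The summability of $\Lambda'$ allows us to remove the pole of $f_{\zeta}$ without changing its values on $\Lambda'$.

\begin{Lem}\label{lem:continue}
Let $\Lambda'$ be as in Proposition \ref{prop:spare}, $S' := \exp(\Lambda')$ and $\Omega := \mathbb{C} \setminus (\{0\} \cup (-S'))$.
There is a holomorphic map $\zeta \mapsto \widetilde{f}_{\zeta}$ from $\Omega$ to $\cA$ such that $\widetilde{f}_{\zeta} = f_{\zeta}$ on $\Lambda'$ for every $\zeta \in \Omega$.
\end{Lem}

\begin{proof}
The product
\[ b(\tau) := \frac{\tau^4}{(1+\tau)^8} \prod_{\sigma \in S', \, \sigma < 1} \frac{\tau - \sigma}{\tau + \sigma} \prod_{\sigma \in S', \, \sigma > 1} \frac{\sigma - \tau}{\sigma + \tau} \]
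is meromorphic on $\mathbb{C} \setminus \{0\}$.
Its zero set is $S'$, and its poles lie on the negative axis.
For $\tau = e^z$ with $z \in \Sigma$, the factor of $\sigma = e^t$ is $\pm\tanh((z-t)/2)$.
It has modulus at most one, and its derivatives of orders $1, \dots, 4$ in $z$ are bounded by $C e^{-|\Re z - t|} \le C e^{|\Re z|} e^{-|t|}$.
By the Leibniz rule, the $j$-th derivative of the product of these factors is $O(e^{j|\Re z|})$ for $j \le 4$.
The first factor of $b$ and its derivatives are $O(e^{-4|\Re z|})$.
Hence $b(e^z)$ and its first four derivatives are bounded on $\Sigma$.

The function $1/b(-\zeta)$ is holomorphic on $\Omega$. Let
\[ \widetilde{f}_{\zeta}(z) := f_{\zeta}(z) \left( 1 - \frac{b(e^z)}{b(-\zeta)} \right). \]
This agrees with $f_{\zeta}$ on $\Lambda'$.
The second factor vanishes where $e^z = -\zeta$, so $\widetilde{f}_{\zeta}(z)$ is jointly holomorphic for $|\Im z| < \pi$ and $\zeta \in \Omega$.
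As $|\Re z| \to \infty$, $f_{\zeta}$ and its derivatives are $O(e^{-|\Re z|})$, locally uniformly in $\zeta$.
Hence $\|\widetilde{f}_{\zeta}\|_{4,7/8}$ is locally bounded on $\Omega$, and Cauchy's estimates in $\zeta$ show that the map is holomorphic into $\cA$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spare}]
We equip $\cA_{\R}$ with the norm $\|\cdot\|_{*}$.
Let $\mathcal{I}$ be the subspace of its elements which vanish on $\Lambda'$, and let
\[ \mathcal{G} := \{ (g, r) \in \cA_{\R} \times \R : g = g_q \textup{ and } r > M(q) - 1 \textup{ for some } q \}. \]
This set is convex, since two functions $q$ can be rescaled in the variable $a$ and placed on complementary subintervals of $[0,1]$.
By Lemma \ref{lem:interior}, it has an interior point.

Suppose that the proposition is false, that is, $\mathcal{G}$ does not meet $\mathcal{I} \times \{0\}$.
By the Hahn-Banach theorem, there are a continuous linear functional $L$ on $\cA_{\R}$ and $\lambda \in \R$, not both zero, such that $L = 0$ on $\mathcal{I}$ and $L(g) + \lambda r \ge 0$ on the closure of $\mathcal{G}$.
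We apply this to $q_{\eta}$ in Lemma \ref{lem:variation}, with both signs of $\eta$, and obtain
\begin{equation}\label{eq:first}
L(G_u) + \lambda \int_{\R} u(y) \, dy = 0
\end{equation}
for every real smooth $u$ with compact support.
We extend $L$ complex-linearly to $\cA = \cA_{\R} + i\cA_{\R}$.
The extension is continuous for both norms, and $L(g)$ depends only on the values of $g$ on $\Lambda'$.
By Lemma \ref{lem:continue},
\[ F(\zeta) := L(\widetilde{f}_{\zeta}) \]
is holomorphic on $\Omega$, and $F(\zeta) = L(f_{\zeta})$ for $\zeta > 0$.

Let $x = e^y$ and $\tau = e^t$. By \eqref{eq:factor},
\[ \frac{\partial}{\partial y} \log\left(1 + \frac{c_t(y)}{c_0(y)}\right) = \frac{2x^2}{\tau + x^2} - \frac{2x^2}{\tau^2 + x^2} = 2f_{x^2}(t) - f_{ix}(t) - f_{-ix}(t). \]
By integration by parts, $-G_{u'}$ agrees on $\Lambda'$ with the element $\int u(y) (2\widetilde{f}_{x^2} - \widetilde{f}_{ix} - \widetilde{f}_{-ix}) dy$ of $\cA$.
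By \eqref{eq:first}, $L(G_{u'}) = 0$.
Since $u$ is arbitrary, $2F(x^2) = F(ix) + F(-ix)$ for all $x > 0$.
By the identity theorem,
\begin{equation}\label{eq:functional}
2F(-\zeta^2) = F(\zeta) + F(-\zeta)
\end{equation}
outside a closed discrete subset of $\mathbb{C} \setminus \{0\}$.

Suppose that $F$ has a non-removable singularity at $-\sigma$, where $\sigma \in S'$.
Since $F$ is holomorphic near $\sqrt{\sigma}$, \eqref{eq:functional} shows that it also has a non-removable singularity at $-\sqrt{\sigma}$.
Hence $\sigma, \sigma^{1/2}, \sigma^{1/4}, \dots$ all belong to $S'$.
These points are distinct because $\sigma \ne 1$, and they tend to $1$.
This contradicts the summability of $\Lambda'$.

Thus $F$ extends holomorphically to $\mathbb{C} \setminus \{0\}$.
By \eqref{eq:functional}, its Laurent coefficients satisfy $a_{2n} = (-1)^n a_n$.
Since $a_n \to 0$ as $|n| \to \infty$, we have $a_n = 0$ for $n \ne 0$.
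Moreover $F(1) = L(f_1) = 0$, so $F = 0$.
By Lemma \ref{lem:dense}, $L = 0$, and then $\lambda = 0$ by \eqref{eq:first}.
This contradiction proves Proposition \ref{prop:spare}, and hence Theorem \ref{thm:main}.
\end{proof}

\begin{Rem}
The assumption $0 \notin \Lambda'$ is used only to exclude a singularity at $-1$.
The evaluation $L(g) = g(0)$ gives $F(\zeta) = (\zeta - 1)/(2(\zeta+1))$, which does solve \eqref{eq:functional}.
It reflects the fact that a distribution cannot be moved if it has to stay at distance zero from its original position.
\end{Rem}

\section{Rigidity of Jensen-Shannon divergences between the Cauchy distributions with location and scale}\label{sec:ls}

We regard $\mathbb{H}$ as the hyperbolic plane by $\theta = \mu + i\sigma$.
By McCullagh \cite{McCullagh1996}, a M\"obius transformation $\gamma \in SL(2,\R)$, acting on the real line, maps $C_{\theta}$ to $C_{\gamma\theta}$.
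This preserves divergences and likelihood ratios, and every geodesic of $\mathbb{H}$ is the image of $\{0\} \times (0,\infty)$ under some $\gamma$.
Hence, by Theorem \ref{thm:main}, every subset of a geodesic which contains an arc is rigid.

\begin{Thm}\label{thm:ls}
Let $\Theta \subset \mathbb{H}$ have non-empty interior, and let $(P_{\theta})_{\theta \in \Theta}$ be an isometric copy on a measurable space $X$.
Then there is a measurable map $T : X \to \R$ such that, for all $\theta, \theta' \in \Theta$, $T$ has the law $C_{\theta}$ under $P_{\theta}$ and
\[ dP_{\theta'} = \frac{p_{\theta'}(T)}{p_{\theta}(T)} \, dP_{\theta}. \]
In particular, $\Theta$ is rigid.
\end{Thm}

\begin{proof}
After an affine change of variable, $\Theta$ contains an open hyperbolic disc $D$ with center $\theta_0 = (0,1)$.
For every geodesic which meets $D$, the corresponding subfamily is equivalent to the Cauchy family.
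In particular, every $P_{\theta}$ has the same null sets as $P_{\theta_0}$.
Let $u_{\theta} := dP_{\theta_0}/dP_{\theta}$.

A direct computation gives
\begin{equation}\label{eq:linear}
\frac{p_{\theta_0}(x)}{p_{\theta}(x)} = n_0(\theta) - n(\theta) \cdot e(x),
\end{equation}
where
\[ n_0(\theta) := \frac{\mu^2 + \sigma^2 + 1}{2\sigma}, \quad n(\theta) := \left( \frac{\mu^2 + \sigma^2 - 1}{2\sigma}, \frac{\mu}{\sigma} \right), \quad e(x) := \frac{(x^2 - 1, \, 2x)}{x^2+1}. \]
The map $N := (n_0, n)$ is the hyperboloid model of $\mathbb{H}$, in which the geodesics are the sections by planes through the origin.

Let $\theta, \theta_1, \theta_2 \in \Theta$ lie on a geodesic which meets $D$, and let $N(\theta) = a_1 N(\theta_1) + a_2 N(\theta_2)$ with real $a_1, a_2$.
By \eqref{eq:linear}, $1 = a_1 p_{\theta}/p_{\theta_1} + a_2 p_{\theta}/p_{\theta_2}$.
This relation between likelihood ratios passes to an equivalent family, so
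\begin{equation}\label{eq:additive}
u_{\theta} = a_1 u_{\theta_1} + a_2 u_{\theta_2} \quad \textup{almost surely}.
\end{equation}
Hence the map $rN(\theta) \mapsto r u_{\theta}$, with values in the vector space of random variables modulo null sets, is additive and positively homogeneous on the open convex cone $\{ rN(\theta) : r > 0, \theta \in D \}$.
It therefore extends to a linear map on $\R^3$.
Since $N(\theta_0) = (1,0,0)$ and $u_{\theta_0} = 1$, there is a random vector $Y$ in $\R^2$ such that
\begin{equation}\label{eq:Y}
u_{\theta} = n_0(\theta) - n(\theta) \cdot Y \quad \textup{almost surely}
\end{equation}
for every $\theta \in D$.
By \eqref{eq:additive} on the geodesics through $\theta_0$, this holds for every $\theta \in \Theta$.

For $\theta \in D$, the law of $u_{\theta}$ under $P_{\theta_0}$ is that of \eqref{eq:linear} under $C_{\theta_0}$.
The vectors $n(\theta)$, $\theta \in D$, fill a neighborhood of the origin.
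By the Cram\'er-Wold theorem, $Y$ under $P_{\theta_0}$ has the law of $e(x)$ under $C_{\theta_0}$.
Since $e$ is a homeomorphism from $\R$ onto the unit circle minus one point, $T := e^{-1}(Y)$ is defined almost surely and has the law $C_{\theta_0}$.
The assertion now follows from \eqref{eq:linear} and \eqref{eq:Y}.
\end{proof}

\begin{Rem}
Theorems \ref{thm:main} and \ref{thm:ls} decide the rigidity of all subsets of a geodesic and of all sets with an interior point.
They do not cover the location family $\R \times \{1\}$, which is a horocycle, and we do not know whether it is rigid.
\end{Rem}

\appendix
\section{On other divergences between the Cauchy distributions}\label{sec:other}

\begin{Prop}\label{prop:other}
In each of the following cases, there is a family $(P_{\theta})_{\theta \in \Theta}$ which has the same pairwise divergences as $(C_{\theta})_{\theta \in \Theta}$, but whose restriction to $\{0\} \times (0,\infty)$ is not equivalent to the Cauchy scale family:

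\textup{(a)} the TVD, with $\Theta = \mathbb{H}$;

\textup{(b)} the KLD, with $\Theta = \mathbb{H}$;

\textup{(c)} the Hellinger distance, with $\Theta = \{0\} \times (0,\infty)$.
\end{Prop}

\begin{proof}
(a) Let $P_{\theta}$ be the uniform distribution on $\{(x,r) : 0 < r < p_{\theta}(x)\}$.
The symmetric difference of two such regions has the area $\int |p_{\theta} - p_{\theta'}|$, so the TVDs agree.
No two of these measures are mutually absolutely continuous.

(b) This is a consequence of the Hilbert space embedding of the square root of the KLD, which is due to Nielsen and Okamura \cite{Nielsen2023}.
Explicitly, let $a = (\theta - i)/(\theta + i)$ and $a' = (\theta' - i)/(\theta' + i)$.
The formula of \cite{Chyzak2019} can be written as
\[ D_{KL}(C_{\theta} : C_{\theta'}) = \log \frac{|1 - \overline{a} a'|^2}{(1-|a|^2)(1-|a'|^2)} = \sum_{n=1}^{\infty} \frac{|a^n - (a')^n|^2}{n}. \]
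Let $P_{\theta}$ be the product over $n \ge 1$ of the normal distributions on $\mathbb{C} = \R^2$ with mean $\sqrt{2/n} \, a^n$ and identity covariance.
These measures have the same KLDs.
Their likelihood ratios are log-normal, whereas those of the Cauchy family are bounded.

(c) We use an all-pass filter, a standard device in phase retrieval.
Let $\psi(y) := \sqrt{\sech y}$ and
\[ \psi_1(y) := 2 \int_0^{\infty} \psi(y-s) e^{-s} ds - \psi(y). \]
Since $\psi(y-s) \ge e^{-s/2} \psi(y)$, we have $\psi_1 \ge \psi/3 > 0$.
Moreover $\widehat{\psi_1}(\xi) = \frac{1 - i\xi}{1 + i\xi} \widehat{\psi}(\xi)$, so the translates of $\psi_1$ have the same inner products as those of $\psi$.
Hence the probability measures $\psi_1(y-t)^2 dy/\pi$ have the same Hellinger distances as the $C_{0,e^t}$.

Suppose that the two families were equivalent.
Since $1/R_t + 1/R_{-t} = 2\cosh t$, the smooth function $v := \psi_1^{-2}$ would satisfy $v(y-t) + v(y+t) = 2 v(y) \cosh t$, and hence $v'' = v$.
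As $v > 0$ and $\int 1/v = \pi$, $\psi_1$ would be a translate of $\psi$.
This is impossible, because $\widehat{\psi}(0) \ne 0$ and $(1 - i\xi)/(1 + i\xi)$ is not an exponential function near $\xi = 0$.
\end{proof}

\end{document}
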